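# A Short Proof of Pai's Multioptimum Theorem

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Two points that realize the distance between convex sets $U,V$ of a normed space are each nearest to the other within their own sets. Pai [2] showed that the converse holds for all $U,V$ exactly when the space is smooth. In [3] he placed this fact within two questions on convex minimization. Throughout, the spaces are Hausdorff and locally convex, real or complex, and convex functionals take values in $\mathbb R\cup\{+\infty\}$.

**Question 1.** Let $f$ be convex on $X$ and let $U,V\subset X$ be convex. Suppose that $\bar u\in U$ minimizes $f(\cdot-\bar v)$ on $U$ and that $\bar v\in V$ minimizes $f(\bar u-\cdot)$ on $V$. When must $(\bar u,\bar v)$ minimize $f(u-v)$ on $U\times V$?

**Question 2.** Let $F$ be convex on $X=\prod_{i=1}^nX_i$, let $K_i\subset X_i$ be convex, and let $\bar x\in\prod K_i$. Write

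$$F_i(x_i)=F(\bar x_1,\dots,\bar x_{i-1},x_i,\bar x_{i+1},\dots,\bar x_n).$$

The point $\bar x$ is a *multioptimum* if each $\bar x_i$ minimizes $F_i$ on $K_i$. It is an *optimum* if it minimizes $F$ on $\prod K_i$. When must a multioptimum be an optimum?

The main theorem of [3], stated there as Theorems 2.2 and 2.3, addresses Question 2 for $F$ finite and continuous at $\bar x$. If $\partial F(\bar x)$ is the product of the partial subdifferentials, the implication holds for all choices of the $K_i$. Under the nondegeneracy condition (2.2) below, the converse is also true.

Pai's proof uses the Moreau–Rockafellar sum rule and the normal cone of a product set. From these it derives a Pshenichnyi–Rockafellar optimality criterion, which it applies twice to half-spaces to obtain the converse. We know of no other proof of the converse. The proof given here needs none of these results. Each direction consists of writing down a linear functional on a subspace and extending it. For the direct part the subspaces are lines. For the converse the subspace is a product of kernels and the functional is zero.

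The direct part is a short form of the familiar argument by directional derivatives; compare the first remark after [3, Theorem 2.2] and Tseng's notion of regularity [6]. The idea of building test sets from partial subgradients is Pai's, and one of the two sets in his proof of [3, Theorem 3.5] is already a hyperplane. The passage from minimality on a subspace to an annihilating functional is classical for norms (James [1], Singer [5]). The simplification comes from using kernels in every factor. This loses the signs of the multipliers, but convexity restores them in one line.

Section 2 proves the main theorem in its original generality. Section 3 deduces Pai's answers to Question 1 [3, Theorem 3.3, Corollary 3.4 and Theorem 3.5]. The finite dimensional representations and the applications in [3] are not considered.

We regard all spaces as real, and "linear" means real-linear. In the dual pairs $(X_i,Y_i)$ of [3], this amounts to identifying $y\in Y_i$ with $\operatorname{Re}\langle\cdot,y\rangle$, which identifies $Y_i$ with the continuous linear functionals on $X_i$. A functional on the product is written $y=(y_1,\dots,y_n)$, with $y(x)=\sum y_i(x_i)$. The subdifferential $\partial F(\bar x)$ is the convex set of continuous linear $y$ such that $y(h)\le F(\bar x+h)-F(\bar x)$ for all $h$. The only theorem we quote is the algebraic Hahn–Banach theorem [4, Theorem 3.2]: *if $p$ is real-valued and sublinear on a real vector space, a linear functional dominated by $p$ on a subspace has a linear extension dominated by $p$ everywhere.*

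## 2. Multioptimum and Optimum in Question 2

We first record the standard extension of the Hahn–Banach theorem to convex majorants.

**Lemma 2.1.** *Let $F$ be convex on $X$ and continuous at $0$, with $F(0)=0$. If $\ell$ is linear on a subspace $M$ and $\ell\le F$ on $M$, then $\ell$ extends to an element of $\partial F(0)$.*

*Proof.* Put $p(x)=\inf_{s>0}sF(x/s)$. By convexity,

$$(s+t)F\Big(\frac{x+x'}{s+t}\Big)\le sF(x/s)+tF(x'/t)\qquad(s,t>0).$$

Since $F$ is finite near $0$, we have $p<\infty$, and the choice $x'=-x$ with $t$ large gives $p>-\infty$. The same inequality shows that $p$ is subadditive, and $p$ is positively homogeneous by its definition. On $M$ we have $\ell(x)=s\ell(x/s)\le sF(x/s)$, so $\ell\le p$ there. Hence $\ell$ has a linear extension $y\le p\le F$. Being bounded above near $0$, $y$ is continuous. ∎

**Theorem 2.2** (Pai). *Let $F$ be convex on $\prod_{i=1}^n X_i$, and finite and continuous at $\bar x$. Put $D=\partial F(\bar x)$ and $D_i=\partial F_i(\bar x_i)$. Consider the property*

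(P) *for all convex sets $K_i\ni\bar x_i$, if $\bar x$ is a multioptimum then it is an optimum.*

(i) *Property* (P) *holds if*

$$D=D_1\times\dots\times D_n.\tag{2.1}$$

(ii) *Conversely,* (P) *implies* (2.1), *provided that*

$$D\cap(\lambda_1D_1\times\dots\times\lambda_nD_n)=\varnothing\quad\text{whenever all }\lambda_i>0\text{ and some }\lambda_i\ne1.\tag{2.2}$$

*Proof.* Translate so that $\bar x=0$ and $F(0)=0$. Restriction to the factors gives $D\subset\prod D_i$.

(i) Let $0$ be a multioptimum and fix $x\in\prod K_i$. The convex function $t\mapsto F_i(tx_i)$ is finite near $0$, zero at $0$, and nonnegative on $[0,1]$. Its right derivative $a_i$ at $0$ therefore satisfies

$$a_i\ge0,\qquad a_it\le F_i(tx_i)\quad(t\in\mathbb R).$$

By the lemma, the functional $(0,\dots,tx_i,\dots,0)\mapsto a_it$ extends to an element of $D$. (If $x_i=0$ then $a_i=0$, so the functional is well defined.) Let $y_i\in D_i$ be the $i$th component of this extension. By (2.1), $(y_1,\dots,y_n)\in D$, and so

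$$F(x)\ge\sum y_i(x_i)=\sum a_i\ge0.$$

(ii) Let $y\in\prod D_i$ and take $K_i=\ker y_i$. On $K_i$ we have $F_i\ge y_i=0$, so $0$ is a multioptimum. By (P), $F\ge0$ on the subspace $\prod K_i$. The lemma extends the zero functional on this subspace to some $z\in D$. Since $z_i$ vanishes on $\ker y_i$, we have $z_i=c_iy_i$ for some real $c_i$.

Put $\lambda_i=c_i$ if $c_i>0$, and $\lambda_i=2$ otherwise. Then $z_i\in\lambda_iD_i$. This is clear in the first case, and in the second $z_i/2$ lies on the segment joining the points $y_i$ and $z_i$ of the convex set $D_i$. Now (2.2) forces every $\lambda_i$ to be $1$. Thus every $c_i$ is $1$, and $y=z\in D$. ∎

*Remarks.* (1) Parts (i) and (ii) are Theorems 2.2 and 2.3 of [3], and (2.2) is condition (2.5) there. The further assumption $0\notin D$ made in [3] follows from (2.2) with all $\lambda_i=2$.

(2) The proof gives slightly more than the statement. In (i) the sets $K_i$ need only be star-shaped about $\bar x_i$. In (ii) property (P) is needed only for closed real affine subspaces of codimension at most one.

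(3) Condition (2.2) cannot be weakened to $0\notin D$. Take $F(s,t)=\max(2s+t,\,s+2t)$ on $\mathbb R\times\mathbb R$ and $\bar x=0$. Then $D$ is the segment from $(2,1)$ to $(1,2)$ while $D_1=D_2=[1,2]$, so (2.1) fails. Yet (P) holds, because the origin is a multioptimum only if $K_1,K_2\subset[0,\infty)$.

## 3. Multioptimum and Optimum in Question 1

In this section the terms multioptimum and optimum, and property (P), refer to $F(u,v)=f(u-v)$ at the point $(\bar u,\bar v)$.

**Theorem 3.1** (Pai). *Let $f$ be convex on $X$, and finite and continuous at $w=\bar u-\bar v$. Put $S=\partial f(w)$. If $f$ is Gâteaux-differentiable at $w$, then* (P) *holds. The converse is true provided that*

$$S\cap\lambda S=\varnothing\qquad(\lambda>0,\ \lambda\ne1).\tag{3.1}$$

*Proof.* Here $D_1=S$ and $D_2=-S$, and $(y,-y)\in D$ for each $y\in S$. Since $F$ is constant in the directions $(h,h)$, every $(y_1,y_2)\in D$ satisfies $y_1(h)+y_2(h)\le0$ for all $h$, that is, $y_2=-y_1$. Hence

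$$D=\{(y,-y):y\in S\}.$$

So (3.1) implies (2.2), and (2.1) says that $S$ has at most one point.

Apply Lemma 2.1 to $f(w+\cdot)-f(w)$ and a line $\mathbb Rh$. It shows that the values $y(h)$, $y\in S$, fill the interval between the left and right derivatives of $t\mapsto f(w+th)$ at $0$. Thus $S$ is nonempty, and it is a single point exactly when $f$ is Gâteaux-differentiable at $w$. Theorem 2.2 now gives both assertions. ∎

**Corollary 3.2.** *Let $f$ be a continuous gauge function, that is, real-valued, continuous and sublinear. Suppose that $f(\bar u-\bar v)\ne0$. Then* (P) *holds if and only if $f$ is Gâteaux-differentiable at $\bar u-\bar v$.*

*Proof.* For $y\in S$, the subgradient inequality with $h=w$ and $h=-w$ gives $y(w)=f(w)\ne0$. This implies (3.1). ∎

Letting $\bar u$ and $\bar v$ vary gives [3, Theorem 3.5]. Taking $f$ to be a norm gives the characterization of smooth spaces in [2], the case $\bar u=\bar v$ being trivial.
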